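# Likelihood Estimators for Sparse and other Structured Covariance Matrices: Every Stationary Point is Accurate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized Gaussian likelihood for a structured covariance matrix when the dimension $p$ may far exceed the sample size $n$. This program is non-convex, and existing guarantees need $n$ to exceed the dimension or the total size of the model. We show that, on a fixed spectral band, the non-convexity is harmless. For every convex regularizer and all $n$ and $p$, *every* stationary point obeys the standard error bound of the corresponding convex denoiser. For the $\ell_1$ penalty this gives the minimax Frobenius rate as soon as $n\gtrsim\log p$, even with far more non-zero entries than samples. The usual majorization-minimization algorithm reaches this accuracy from any starting point in $O(\log n)$ convex steps. For sparse covariance graphs, every stationary point is moreover asymptotically efficient, whereas thresholding can miss the Cramér–Rao bound by an arbitrarily large factor. The gradient does not concentrate uniformly in this regime. Our main tool is a one-sided inequality, proved by combining a Gaussian channel, optimal transport and the convexity of the matrix inverse.

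## 1. Introduction

Large covariance matrices can only be estimated accurately under structural assumptions such as sparsity. The classical way to use such an assumption is to regularize the Gaussian likelihood. When the structure concerns the inverse covariance, the resulting program is convex. When it concerns the covariance itself, it is not. High-dimensional theory has therefore concentrated on thresholding (Bickel & Levina, 2008; Rothman et al., 2009; Cai & Zhou, 2012). Yang, Lozano & Ravikumar (2014) took the non-convexity as their starting point, and replaced the likelihood by elementary convex estimators that handle general structures.

The likelihood has remained in use (Chaudhuri et al., 2007; Bien & Tibshirani, 2011), but its theory is much weaker. Lam & Fan (2009) proved that *some* local minimizer is accurate when $p+k$ is small compared with $n$, where $k$ is the number of non-zero off-diagonal entries. Das et al. (2026) likewise construct a good local minimizer near the truth. For linear covariance models, Zwiernik et al. (2017) found a region of convexity that contains the truth once $n$ is a constant multiple of $p$. The general theory of Loh & Wainwright (2015) covers all stationary points, but needs the parameter to lie in an $\ell_1$ ball of radius $O(\sqrt{n/\log p})$. None of these results covers even a tridiagonal covariance matrix with $p\gg n$. We therefore ask:

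*Is the point that an algorithm actually finds on the non-convex likelihood statistically optimal in high dimensions, whatever the structure?*

The traditional reason to prefer a likelihood is efficiency, so we also ask:

*Does that point attain the Cramér–Rao bound when there are far more parameters than samples?*

We answer both questions on a fixed spectral band $aI\preceq\Sigma\preceq bI$, with no restriction on the size of $b/a$. Theorem 1 bounds the slope of the likelihood from below throughout the band. Theorem 2 deduces error bounds for all stationary points under any convex regularizer, together with global linear convergence of the algorithm of Bien & Tibshirani (2011). These bounds are minimax optimal for sparse matrices. Theorem 3 proves efficiency for sparse covariance graphs. To our knowledge, these are the first guarantees for the sparse covariance likelihood when both $p$ and $k$ far exceed $n$.

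The main step is to replace a data-dependent matrix by a blurred version that reveals little about the data, and to expand the likelihood there. The second-order term of this expansion can be enormous, but it has a favorable sign.

Our results concern Frobenius-type losses. We do not prove spectral-norm rates or uniqueness of the stationary point, and we do not treat other exponential families. Section 6 shows that the lower end of the band cannot be dropped.

## 2. Setup

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with law $\mathbb P$, mean zero and covariance $\Sigma^*$, and let $S=\frac1n\sum_iX_iX_i^\top$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. For vectors, $\|\cdot\|$ is the Euclidean norm.

### 2.1. The Regularized Likelihood

The Gaussian loss and its gradient are
$$\mathcal L(\Sigma)=\langle\Sigma^{-1},S\rangle+\log\det\Sigma,\qquad \nabla\mathcal L(\Sigma)=\Sigma^{-1}(\Sigma-S)\Sigma^{-1}.$$
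Fix $0<a<b$, and put $\kappa=b/a$ and $\mathcal K=\{\Sigma:aI\preceq\Sigma\preceq bI\}$. We consider
$$\underset{\Sigma\in\mathcal K}{\text{minimize}}\ \ \mathcal L(\Sigma)+\mathcal P(\Sigma),\tag{1}$$
where $\mathcal P:\mathcal K\to(-\infty,\infty]$ is convex and lower semicontinuous. This includes norms, convex constraints, and the infimal convolutions used for superposition structures. We assume throughout:

**(C1)** $\Sigma^*\in\mathcal K$ and $\mathcal P(\Sigma^*)<\infty$.

**(C2)** $W_2^2(\mathbb Q,\mathbb P)\le2\tau\,\mathrm{KL}(\mathbb Q\|\mathbb P)$ for every law $\mathbb Q$, where $W_2$ is the Wasserstein distance.

Gaussian laws satisfy (C2) with $\tau=b$ (Talagrand, 1996). Any law with a log-Sobolev inequality also satisfies it (Otto & Villani, 2000), so the likelihood may be misspecified. The product law $\mathbb P^n$ satisfies (C2) with the same $\tau$ (Villani, 2009, Ch. 22).

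Constants $c,C,M$ depend only on $(a,b,\tau)$ and may change from line to line.

### 2.2. The Obstacle

For a fixed $\Sigma=\Sigma^*+\Delta\in\mathcal K$,
$$\mathbb E\langle\nabla\mathcal L(\Sigma),\Delta\rangle=\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F^2 .$$
Thus the population loss increases along every ray from the truth. The usual next step is uniform convergence of the gradient (Mei et al., 2018). For sparse models we would need a deviation of order $\|\Delta\|_1\sqrt{\log p/n}$, where $\|\cdot\|_1$ is the element-wise norm. That bound is false.

**Example 1.** Let $X_i\sim N(0,I)$, with $n\ge\log p$ and $p\gg n\log p$. Let $v$ be $X_1$ with its first coordinate set to zero, normalized to unit length. Put $\Delta=(e_1v^\top+ve_1^\top)/2$, so that $\|\Delta\|_1\le\sqrt p$. With $\psi(z)=z-z/(1+z)^2$,
$$\langle\nabla\mathcal L(I+\Delta),\Delta\rangle=-\langle S-I,\Delta\rangle+\langle S,\psi(\Delta)\rangle-\tfrac23 .$$
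Since $\psi(\pm\frac12)\ge\frac14$, the middle term is at least $\langle X_1,v\rangle^2/(4n)\approx p/(4n)$. This dominates the population value, which is $O(1)$, and the proposed deviation $\sqrt{p\log p/n}$, which also bounds the first term up to a constant.

The large deviation here is upward. We will show that large downward deviations do not occur.

## 3. The Estimators

Call $\widehat\Sigma\in\mathcal K$ *$\varepsilon$-stationary* for (1) if $\mathcal P(\widehat\Sigma)<\infty$ and
$$\langle\nabla\mathcal L(\widehat\Sigma),\Sigma-\widehat\Sigma\rangle+\mathcal P(\Sigma)-\mathcal P(\widehat\Sigma)\ge-\varepsilon\quad\text{for all }\Sigma\in\mathcal K.\tag{2}$$
It is *stationary* if $\varepsilon=0$. This includes all local minimizers, also those on the boundary of $\mathcal K$.

The algorithm of Bien & Tibshirani (2011) linearizes the log-determinant. On $\mathcal K$, from any $\Sigma_0\in\mathcal K$, it reads
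$$\Sigma_{t+1}\in\underset{\Sigma\in\mathcal K}{\operatorname{argmin}}\ \big\{\langle\Sigma^{-1},S\rangle+\langle\Sigma_t^{-1},\Sigma\rangle+\mathcal P(\Sigma)\big\}.\tag{3}$$
Each step is convex. For the $\ell_1$, group and nuclear norms it is a semidefinite program.

We only require $\Sigma_{t+1}$ to be $\varepsilon$-stationary for its own subproblem, and inverse-polynomial accuracy suffices for this. Indeed, suppose the objective is within $\xi\le1$ of its minimum. Its smooth part has curvature at most $2\|S\|_2/a^3$. Moving a fraction $\sqrt\xi$ toward any $\Sigma\in\mathcal K$ then shows that we may take $\varepsilon=\sqrt\xi\,(1+pb^2\|S\|_2/a^3)$.

## 4. Error Bounds

Let $\mathcal N$ be the family of random matrices consisting of

- $A(S-\Sigma^*)B$, for fixed $A,B$ with $\|A\|_2,\|B\|_2\le1$, and
- $G/\sqrt n$, where $G$ has i.i.d. standard Gaussian entries.

**Theorem 1.** *Let $c_0=1/(2\kappa^2b^2)$. There is a constant $C_0=C_0(a,b,\tau)$ with the following property. For any function $f:\mathcal K-\Sigma^*\to(-\infty,\infty]$ that is not identically $\infty$, define*
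$$w(f)=\sup_{N\in\mathcal N}\ \mathbb E\sup_{\Delta}\big\{C_0\langle N,\Delta\rangle-f(\Delta)\big\}.$$
*Then for all $n,p\ge1$ and $u>0$, with probability at least $1-e^{-u}$, every $\Sigma=\Sigma^*+\Delta\in\mathcal K$ satisfies*
$$\langle\nabla\mathcal L(\Sigma),\Delta\rangle+f(\Delta)\ \ge\ c_0\|\Delta\|_F^2-w(f)-\frac{C_0u}n.\tag{4}$$

The left side of (4) is a non-linear random function of $\Delta$, while $w(f)$ involves only noise that is *linear* in $\Delta$. To apply the theorem to (1), set
$$\mathcal E(\mathcal P)=\sup_{N\in\mathcal N}\mathbb E\sup_\Delta\Big\{C_0\langle N,\Delta\rangle-\frac{c_0}2\|\Delta\|_F^2-\mathcal P(\Sigma^*+\Delta)+\mathcal P(\Sigma^*)\Big\}.$$
This is the familiar quantity from convex estimation. Suppose one observes $Y=\Sigma^*+C_0N/(2c_0)$ and minimizes $c_0\|\Sigma-Y\|_F^2+\mathcal P(\Sigma)$. The usual basic inequality bounds the mean squared error of this denoiser by $2\mathcal E(\mathcal P)/c_0$.

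**Theorem 2.** *Let $\delta=\mathcal E(\mathcal P)+C_0u/n+\varepsilon$. With probability at least $1-e^{-u}$, both of the following hold.*

*(i) Every $\varepsilon$-stationary point of (1) satisfies*
$$\|\widehat\Sigma-\Sigma^*\|_F^2\le2\delta/c_0 .$$

*(ii) For every $\Sigma_0\in\mathcal K$ and every $t$, the iterates (3) satisfy*
$$\|\Sigma_t-\Sigma^*\|_F^2\le\kappa^2\Big(1+\frac1{2\kappa^4}\Big)^{-t}\|\Sigma_0-\Sigma^*\|_F^2+\frac{2\kappa^2\delta}{c_0}.$$

No relation between $n$ and $p$, incoherence condition or warm start is needed.

**Remark.** Suppose only that $\mathcal P+\frac{c_0}4\|\cdot\|_F^2$ is convex, as for suitably tuned SCAD and MCP penalties. A point with no feasible descent direction then satisfies (2) with $\varepsilon$ replaced by $\frac{c_0}4\|\Sigma-\widehat\Sigma\|_F^2$. So part (i) holds for it with $4$ in place of $2$.

### 4.1. Decomposable Regularizers

We use the framework of Negahban et al. (2012). Let $\mathcal R$ be a norm with dual $\mathcal R^*$, and let $\mathcal M\subseteq\overline{\mathcal M}$ be subspaces. Fix a known matrix $\Sigma^\circ$, such as $0$ or $I$.

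**(C3)** $\mathcal R(A+B)=\mathcal R(A)+\mathcal R(B)$ for all $A\in\mathcal M$ and $B\in\overline{\mathcal M}^\perp$, and $\Sigma^*-\Sigma^\circ\in\mathcal M$.

Put $\Psi=\sup_{A\in\overline{\mathcal M}\setminus\{0\}}\mathcal R(A)/\|A\|_F$ and $\lambda_0=\sup_{N\in\mathcal N}\mathbb E\,\mathcal R^*(N)$.

**Corollary 1.** *Assume (C3), and let $\mathcal P(\Sigma)=\lambda\mathcal R(\Sigma-\Sigma^\circ)$ with $\lambda\ge8C_0\lambda_0$. With probability at least $1-e^{-u}$, every stationary point satisfies*
$$\|\widehat\Sigma-\Sigma^*\|_F\le C\Big(\lambda\Psi+\sqrt{(u+1)/n}\Big).$$

The term $\lambda\Psi$ has the same form as the Frobenius bound that Yang et al. (2014, Theorem 1) obtained by abandoning the likelihood.

### 4.2. Element-wise Sparsity

**Corollary 2.** *Let $p\ge2$, $n\ge1+2\log p$, and $\mathcal P(\Sigma)=\lambda\sum_{i\ne j}|\Sigma_{ij}|$ with $\lambda\ge M\sqrt{\log p/n}$ for a large enough $M$. With probability at least $1-e^{-p}$, every stationary point satisfies*
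$$\|\widehat\Sigma-\Sigma^*\|_F^2\le C\Big(\sum_{i\ne j}\min\{\lambda^2,\lambda|\Sigma^*_{ij}|\}+\frac pn\Big).$$
*So does every iterate $\Sigma_t$ with $t\ge C\log n$, provided $\varepsilon\le p/n$.*

Take $\lambda=M\sqrt{\log p/n}$. With $k$ non-zero off-diagonal entries, the bound is $C(k\log p+p)/n$. This extends the rate of Lam & Fan (2009) from one local minimizer to all stationary points, and from $n\gtrsim p+k$ to $n\gtrsim\log p$.

If instead $\max_i\sum_{j\ne i}|\Sigma^*_{ij}|^q\le s$ for some $q\in[0,1)$, the bound becomes
$$\frac1p\|\widehat\Sigma-\Sigma^*\|_F^2\le C\Big(s\Big(\frac{\log p}n\Big)^{1-q/2}+\frac1n\Big).$$
This is the minimax rate under the growth conditions of Cai & Zhou (2012).

### 4.3. Group Sparsity

Partition the off-diagonal positions into groups $G_1,\dots,G_L$ of size at most $m$.

**Corollary 3.** *Let $n\ge m+\log L$ and $\mathcal P(\Sigma)=\lambda\sum_l\|\Sigma_{G_l}\|$, with $\lambda\ge M\sqrt{(m+\log L)/n}$ for a large enough $M$. With probability at least $1-e^{-p}$, every stationary point satisfies*
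$$\|\widehat\Sigma-\Sigma^*\|_F^2\le C\Big(\sum_l\min\{\lambda^2,\lambda\|\Sigma^*_{G_l}\|\}+\frac pn\Big).$$

With $k$ active groups and the smallest allowed $\lambda$, the first term is of order $k(m+\log L)/n$.

## 5. Extension to Efficient Estimation

Let $\mathcal G$ be the space of symmetric matrices supported on a given graph, including the diagonal, with at most $d$ entries per row. Let $D=\dim\mathcal G\ge p$. The Fisher norm is $\|\Delta\|_{\Sigma^*}=\|\Sigma^{*-1/2}\Delta\Sigma^{*-1/2}\|_F$. Our benchmark is
$$\widetilde\Sigma=\operatorname*{argmin}_{\Sigma\in\mathcal G}\|S-\Sigma\|_{\Sigma^*}.$$
It is an oracle, since its weights use $\Sigma^*$. For Gaussian data with $\Sigma^*\in\mathcal G$, it is unbiased and has variance $2/n$ along each Fisher-orthonormal direction of $\mathcal G$. Hence $\mathbb E\|\widetilde\Sigma-\Sigma^*\|_{\Sigma^*}^2=2D/n$, which is the Cramér–Rao bound.

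**Theorem 3.** *Let the data be Gaussian, with $\Sigma^*\in\mathcal G$ and $2aI\preceq\Sigma^*\preceq\frac b2I$. Let $\mathcal P$ be $0$ on $\mathcal G$ and $\infty$ elsewhere. If $p\ge3$ and $n\ge Cd^2\log^3p$, then with probability at least $1-3/p$ every stationary point satisfies*
$$\|\widehat\Sigma-\widetilde\Sigma\|_{\Sigma^*}^2\le C\sqrt{\frac{d^2\log^5p}n}\cdot\frac Dn.$$

Thus, when $n\gg d^2\log^5p$, every stationary point agrees with the oracle to first order, although $D$ may be super-polynomial in $n$. For fixed $p$, efficient estimation in linear covariance models goes back to Anderson (1973).

The graph need not be known. If its non-zero entries exceed a large multiple of $\sqrt{\log p/n}$, thresholding recovers it with high probability. Theorem 3 then applies to the selected graph without sample splitting.

## 6. Two Examples

When thresholding finds the correct graph and signs, it returns $S_{\mathcal G}+B$. Here $S_{\mathcal G}$ is $S$ with the entries off the graph set to zero. The deterministic matrix $B$ is zero for hard thresholding and is the shrinkage for soft thresholding. Such estimators can be very inefficient.

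**Proposition 1.** *Let $0<\gamma<1/3$. Let $\Sigma^*$ be block diagonal with $3\times3$ tridiagonal blocks, having diagonal entries $1$ and off-diagonal entries $(1-\gamma)/\sqrt2$. For Gaussian data and any deterministic $B$,*
$$\mathbb E\|S_{\mathcal G}+B-\Sigma^*\|_{\Sigma^*}^2\ge\frac1{10}\Big(\frac1{2\gamma}-\sqrt2\Big)^2\cdot\frac{2D}n.$$

The next example shows that when $p>n$, our bounds cannot hold uniformly as $a\to0$.

**Proposition 2.** *Let $p$ be a multiple of $2n$, $\Sigma^*=I$, $b=1$, and $\mathcal P(\Sigma)=\lambda\sum_{i\neq j}|\Sigma_{ij}|$. If $\log(1/a)\ge4\lambda\sqrt n$, then for every sample, every global minimizer of (1) has $\|\widehat\Sigma-I\|_F^2\ge(1-a)^2p/16$.*

# Appendix

## A. Proof of Theorem 1

The proof builds on three known ideas. Conditioning on a bad event and applying a transport inequality is Marton's (1986) method. Measuring the bias of a data-dependent choice by mutual information follows Russo & Zou (2016). The next lemma is a form of the known bound on information by Gaussian width (see Mourtada, 2023).

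**Lemma 1.** *Let $\Delta$ be a random matrix with finitely many values. Let $\omega$ be the supremum of $\mathbb E\langle G,\Delta\rangle/\sqrt n$ over all couplings of $\Delta$ with a standard Gaussian matrix $G$. Let $V=\Delta+G/\sqrt n$, now with $G$ independent of $\Delta$. Then*
$$\mathbb E\|\Delta-\mathbb E[\Delta|V]\|_F^2\le\omega,\qquad I(\Delta;V)\le n\omega .$$

*Proof.* For $s>0$ let $V_s=\Delta+G/\sqrt s$ and $m_s=\mathbb E[\Delta|V_s]$. Since $\mathbb E\langle\Delta-m_s,V_s\rangle=0$ and $\mathbb E\langle\Delta,G\rangle=0$,
$$\mathbb E\|\Delta-m_s\|_F^2=\mathbb E\langle\Delta-m_s,\Delta\rangle=\mathbb E\langle m_s,G\rangle/\sqrt s .$$
Draw $\Delta'$ afresh from the conditional law of $\Delta$ given $V_s$. It has the law of $\Delta$, so $\mathbb E\langle m_s,G\rangle=\mathbb E\langle\Delta',G\rangle\le\sqrt n\,\omega$. Hence $\mathbb E\|\Delta-m_s\|_F^2\le\omega\sqrt{n/s}$, and $s=n$ gives the first claim.

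The identity $I(\Delta;V)=\frac12\int_0^n\mathbb E\|\Delta-m_s\|_F^2\,ds$ of Guo et al. (2005) gives the second. ∎

**Step 1: conditioning on failure.** Assume $w(f)<\infty$, and suppose that (4) fails with probability greater than $e^{-u}$. The graph of $f$ over $\{f<\infty\}$ has a countable dense subset, and the other terms in (4) are continuous in $\Delta$. Hence there is a finite set $T$ such that the event
$$F=\{\text{(4) fails at some point of }T\}$$
has probability greater than $e^{-u}$.

From now on, draw $\mathbf X=(X_1,\dots,X_n)$ from $\mathbb Q=\mathbb P^n(\cdot\,|F)$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P^n)<u$. Let $\Delta=\Delta(\mathbf X)$ be the first point of $T$ at which (4) fails, and let $\Sigma=\Sigma^*+\Delta$. We will show that (4) holds in expectation, which is a contradiction.

**Step 2: a nearby sample.** Let $V$ and $\omega$ be as in Lemma 1, with $G$ independent of $\mathbf X$. Let $\mathbb Q_V$ be the law of $\mathbf X$ given $V$. By the chain rule,
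$$\mathbb E\,\mathrm{KL}(\mathbb Q_V\|\mathbb P^n)=I(\mathbf X;V)+\mathrm{KL}(\mathbb Q\|\mathbb P^n)\le n\omega+u,$$
because $I(\mathbf X;V)=I(\Delta;V)$.

Given $V$, couple $\mathbf X$ optimally with a sample $\mathbf X'\sim\mathbb P^n$. The couplings can be chosen measurably (Villani, 2009, Cor. 5.22). Then $\mathbf X'$ is independent of $V$, though in general not of $\Delta$. By (C2) for $\mathbb P^n$,
$$\mathbb E\sum_i\|X_i-X_i'\|^2\le2\tau(n\omega+u).$$
Pick an independent uniform index $i$, and put $x=\Sigma^{*-1/2}X_i$, $y=\Sigma^{*-1/2}X_i'$ and $z=x-y$. Then
$$\mathbb E[yy^\top|V]=I,\qquad\mathbb E\|z\|^2\le\zeta:=\frac{2\tau}a\Big(\omega+\frac un\Big).\tag{5}$$

**Step 3: an identity.** Define
$$Z=\Sigma^{*-1/2}\Delta\Sigma^{*-1/2},\qquad Z_0=\mathbb E[Z|V],\qquad\Xi=Z-Z_0,$$
$$U=I+Z_0,\qquad H=I-(I+Z)^{-1},\qquad H_0=I-U^{-1}.$$
The spectra of $I+Z$ and $U$ lie in $[1/\kappa,\kappa]$. Put $r^2=\mathbb E\|Z\|_F^2$. Then
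$$r^2\ge\mathbb E\|\Delta\|_F^2/b^2,\qquad\mathbb E\|Z_0\|_F^2=r^2-\mathbb E\|\Xi\|_F^2,\qquad\mathbb E\|\Xi\|_F^2\le\omega/a^2,$$
where the last bound is Lemma 1.

Since $(I+Z)^{-1}Z=H$ and $(I+Z)^{-1}Z(I+Z)^{-1}=H-H^2$,
$$\mathbb E\langle\nabla\mathcal L(\Sigma),\Delta\rangle=\mathbb E\big[\operatorname{tr}H-x^\top Hx\big]+\mathbb E\|Hx\|^2.\tag{6}$$

**Step 4: the first term of (6).** For every vector $q$, we have $x^\top(I+Z)^{-1}x\ge2x^\top q-q^\top(I+Z)q$. Take $q=U^{-1}y$ and subtract $\|x\|^2=\|y+z\|^2$. This gives
$$-x^\top Hx\ge-y^\top H_0y-2z^\top H_0y-\|z\|^2-y^\top U^{-1}\Xi U^{-1}y.$$
By (5), $\mathbb E\,y^\top H_0y=\mathbb E\operatorname{tr}H_0$ and $\mathbb E\|H_0y\|^2=\mathbb E\|H_0\|_F^2\le\kappa^2r^2$.

Next,
$$H-H_0=U^{-1}\Xi U^{-1}-U^{-1}\Xi(I+Z)^{-1}\Xi U^{-1}.$$
Since $\mathbb E[\Xi|V]=0$, it follows that $\mathbb E\operatorname{tr}(H-H_0)\ge-\kappa^3\mathbb E\|\Xi\|_F^2$. With $J_1=\mathbb E\,y^\top U^{-1}\Xi U^{-1}y$, Cauchy–Schwarz now gives
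$$\mathbb E\big[\operatorname{tr}H-x^\top Hx\big]\ge-\kappa^3\omega/a^2-2\kappa r\sqrt\zeta-\zeta-J_1.\tag{7}$$

**Step 5: the second term of (6).** We have $\|Hx\|\ge\|Zx\|/\kappa$, and
$$\|Zx\|^2\ge2\langle Zx,Z_0y\rangle-\|Z_0y\|^2=\|Z_0y\|^2+2y^\top\Xi Z_0y+2\langle Zz,Z_0y\rangle .$$
Put $J_2=-2\kappa^{-2}\,\mathbb E\,y^\top\Xi Z_0y$. Using (5), $\|Z\|_2\le\kappa$ and $\kappa\ge1$,
$$\mathbb E\|Hx\|^2\ge r^2/\kappa^2-\omega/a^2-2\kappa r\sqrt\zeta-J_2.\tag{8}$$

Add (7) and (8), and use $4\kappa r\sqrt\zeta\le r^2/(2\kappa^2)+8\kappa^4\zeta$. With $C_1=(\kappa^3+1)/a^2+2\tau(1+8\kappa^4)/a$, we obtain
$$\mathbb E\langle\nabla\mathcal L(\Sigma),\Delta\rangle\ge c_0\mathbb E\|\Delta\|_F^2-\frac{C_1u}n-(C_1\omega+J_1+J_2).\tag{9}$$

**Step 6: the remaining terms are linear in $\Delta$.** Let $W'=\frac1n\sum_jX_j'X_j'^\top-\Sigma^*$ and $\overline W'=\Sigma^{*-1/2}W'\Sigma^{*-1/2}$. Each of $J_1,J_2$ has the form $\mathbb E\,y^\top A_1\Xi A_2y$, where $A_1,A_2$ are functions of $V$ with $\|A_1\|_2\|A_2\|_2\le2\kappa^2$. Averaging over the index $i$,
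$$\mathbb E\,y^\top A_1\Xi A_2y=\mathbb E\operatorname{tr}\big(A_1\Xi A_2(I+\overline W')\big)=\mathbb E\operatorname{tr}\big(ZA_2\overline W'A_1\big).$$
The last equality uses $\mathbb E[\Xi|V]=0$ and $\mathbb E[\overline W'|V]=0$.

Undoing the whitening, we get $J_j=C_2\,\mathbb E\langle N_j,\Delta\rangle$ with $C_2=2\kappa^2/a^2$. Here $N_j=AW'B$, where $A$ and $B$ are functions of $V$ with spectral norm at most one. Thus, given $V$, the matrix $N_j$ has the law of a member of $\mathcal N$.

Set $C_0=C_1+2C_2$. The definition of $w(f)$ gives
$$C_0\,\mathbb E\langle N_j,\Delta\rangle\le\mathbb Ef(\Delta)+w(f),$$
however $N_j$ and $\Delta$ are coupled. For the same reason, $C_0\omega\le\mathbb Ef(\Delta)+w(f)$. Therefore $C_1\omega+J_1+J_2\le\mathbb Ef(\Delta)+w(f)$. Substituting into (9) shows that (4) holds in expectation. This contradicts the choice of $\Delta$. ∎

## B. Proof of Theorem 2

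Apply Theorem 1 with $f(\Delta)=\mathcal P(\Sigma^*+\Delta)-\mathcal P(\Sigma^*)+\frac{c_0}2\|\Delta\|_F^2$, for which $w(f)=\mathcal E(\mathcal P)$. On the resulting event, every $\Sigma\in\mathcal K$ satisfies
$$\langle\nabla\mathcal L(\Sigma),\Sigma-\Sigma^*\rangle+\mathcal P(\Sigma)-\mathcal P(\Sigma^*)\ge\frac{c_0}2\|\Sigma-\Sigma^*\|_F^2-\delta+\varepsilon.\tag{10}$$
At an $\varepsilon$-stationary point the left side is at most $\varepsilon$. This proves (i).

For (ii), let $\mathcal B(A,B)=\langle B^{-1},A\rangle-\log\det(B^{-1}A)-p$ be the Bregman divergence of $-\log\det$. On $\mathcal K$,
$$\frac{\|A-B\|_F^2}{2b^2}\le\mathcal B(A,B)\le\frac{\|A-B\|_F^2}{2a^2}.\tag{11}$$
The smooth part of (3) has gradient $\nabla\mathcal L(\Sigma_{t+1})+\Sigma_t^{-1}-\Sigma_{t+1}^{-1}$ at $\Sigma_{t+1}$. Testing its stationarity condition at $\Sigma^*$ and using (10) gives
$$\frac{c_0}2\|\Sigma_{t+1}-\Sigma^*\|_F^2+\langle\Sigma_t^{-1}-\Sigma_{t+1}^{-1},\Sigma_{t+1}-\Sigma^*\rangle\le\delta.$$
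Write $\mathcal B_t=\mathcal B(\Sigma^*,\Sigma_t)$. By the three-point identity (Chen & Teboulle, 1993), the inner product equals $\mathcal B_{t+1}-\mathcal B_t+\mathcal B(\Sigma_{t+1},\Sigma_t)$.

With (11) we obtain $(1+c_0a^2)\mathcal B_{t+1}\le\mathcal B_t+\delta$. Hence
$$\mathcal B_t\le(1+c_0a^2)^{-t}\mathcal B_0+\frac\delta{c_0a^2}.$$
Since $c_0a^2=1/(2\kappa^4)$, another use of (11) proves (ii). ∎

## C. Proofs of the Corollaries

### C.1. Proof of Corollary 1

For $j\ge0$, let $f_j$ be $0$ on $\{\lambda_0\mathcal R(\Delta)\le2^j/n\}$ and $\infty$ elsewhere. Then $w(f_j)\le C_02^j/n$. Apply Theorem 1 to each $f_j$ with $u+2^j$ in place of $u$. The failure probabilities sum to less than $e^{-u}$.

For a given $\Delta$, the least $j$ with $f_j(\Delta)=0$ has $2^j/n\le2\lambda_0\mathcal R(\Delta)+1/n$. So throughout $\mathcal K$,
$$\langle\nabla\mathcal L(\Sigma),\Delta\rangle\ge c_0\|\Delta\|_F^2-4C_0\lambda_0\mathcal R(\Delta)-C_0(u+2)/n.$$

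Write $\Delta=\widehat\Sigma-\Sigma^*=\Delta_1+\Delta_2$, with $\Delta_1\in\overline{\mathcal M}$ and $\Delta_2\in\overline{\mathcal M}^\perp$. By (C3), $\mathcal P(\widehat\Sigma)-\mathcal P(\Sigma^*)\ge\lambda\mathcal R(\Delta_2)-\lambda\mathcal R(\Delta_1)$. Stationarity and $4C_0\lambda_0\le\lambda/2$ then give
$$c_0\|\Delta\|_F^2\le\tfrac32\lambda\Psi\|\Delta\|_F+C_0(u+2)/n,$$
and the claim follows. ∎

### C.2. Proofs of Corollaries 2 and 3

Condition (C2) gives dimension-free Gaussian concentration for Lipschitz functions under $\mathbb P^n$ (Villani, 2009, Ch. 22). For a centered vector $\xi$ with this property, Adamczak (2015) proves
$$\Pr\big(|\xi^\top Q\xi-\mathbb E\,\xi^\top Q\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|_2\}\big).$$
Apply this to the stacked sample, and use the Gaussian tail bound for $G/\sqrt n$. For every $N\in\mathcal N$ and every fixed $Q$ with $\|Q\|_F\le1$, we get
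$$\Pr(|\langle N,Q\rangle|>t)\le2e^{-cn\min\{t^2,t\}}.\tag{12}$$
In particular, $\mathbb EN_{ij}^2\le C/n$.

We bound $\mathcal E(\mathcal P)$ by letting $\Delta$ range over all $p\times p$ matrices. The supremum then splits over the diagonal and the groups. The diagonal contributes at most $Cp/n$ in expectation.

For a group $G$, put $\xi_G=(C_0\|N_G\|-\lambda)_+$. The difference $\|\Sigma^*_G+\Delta_G\|-\|\Sigma^*_G\|$ is at least $-\|\Delta_G\|$, and also at least $\|\Delta_G\|-2\|\Sigma_G^*\|$. So the group contributes at most
$$\min\Big\{\frac{(\xi_G+2\lambda)^2}{2c_0},\ 2\lambda\|\Sigma^*_G\|+\frac{\xi_G^2}{2c_0}\Big\}\le C\big(\min\{\lambda^2,\lambda\|\Sigma_G^*\|\}+\xi_G^2\big).$$

Let $\rho=\sqrt{(m+\log L)/n}\le1$. Use (12) on a $\frac12$-net of the unit sphere with at most $5^m$ points. For $t\ge\rho$ this gives
$$\Pr(\|N_G\|>2t)\le2\cdot5^me^{-cn\rho t}.$$
For large $M$ it follows that $\Pr(\xi_G>s)\le\frac2Le^{-cn\rho s}$ for all $s>0$. Hence $\sum_G\mathbb E\xi_G^2\le C/(n\rho)^2\le C/n$. Theorem 2(i) with $u=p$ now proves Corollary 3.

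Corollary 2 is the case $m=1$, $L=p(p-1)$. Its last claim follows from Theorem 2(ii), because $\|\Sigma_0-\Sigma^*\|_F^2\le b^2p$. ∎

## D. Proof of Theorem 3

We use Theorem 3.1 of Krahmer et al. (2014), combined with Dudley's bound. Let $\xi$ be a standard Gaussian vector. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and spectral norms at most $d_2$. Let $\Gamma\ge\int_0^\infty\sqrt{\log\mathsf N(t)}\,dt$, where $\mathsf N(t)$ is the covering number of $\mathcal A$ at radius $t$ in spectral norm. Then
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\|A\|_F^2\big|\le C(\Gamma^2+\Gamma d_F+d_Fd_2)+t\tag{13}$$
except with probability at most $2\exp\big(-c\min\{t^2/(d_2^2(\Gamma+d_F)^2),\ t/d_2^2\}\big)$.

Put $\eta=d\log^{3/2}p/\sqrt n$, which is at most a small constant. Let $\overline{\mathcal G}$, $W$, $Z$ and $\widetilde Z$ be the images of $\mathcal G$, $S-\Sigma^*$, $\widehat\Sigma-\Sigma^*$ and $\widetilde\Sigma-\Sigma^*$ under $A\mapsto\Sigma^{*-1/2}A\Sigma^{*-1/2}$. Then $\widetilde Z$ is the orthogonal projection of $W$ onto $\overline{\mathcal G}$.

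**Step 1: localization.** Each entry of $\widetilde\Sigma-\Sigma^*$ equals $\langle S-\Sigma^*,Q\rangle$ for a fixed $Q$ with $\|Q\|_F\le\kappa$. By (12), with probability at least $1-1/p$, all entries are at most $C\sqrt{\log p/n}$ in absolute value. There are at most $d$ non-zero entries per row, so $\|\widetilde Z\|_2\le C\eta$ and $\widetilde\Sigma\in\mathcal K$.

Also $\mathcal E(\mathcal P)\le CD/n$, because $\mathbb EN_{ij}^2\le C/n$. Apply Theorem 2 with $u=\log p$. With probability at least $1-2/p$ in total, and for all stationary points,
$$\|Z\|_F+\|\widetilde Z\|_F\le r:=C\sqrt{D\log p/n}.$$

**Step 2: comparison with the oracle.** Let
$$E=Z-\widetilde Z,\qquad H=I-(I+Z)^{-1},\qquad K=2E-EH,\qquad F=(I-H)E(I-H).$$
Stationarity, tested at $\widetilde\Sigma$, says that $\langle Z-W,F\rangle\le0$. We have $\langle E,F\rangle\ge\|E\|_F^2/\kappa^2$ and $\langle W-\widetilde Z,E\rangle=0$. Moreover, $E-F$ is the symmetric part of $HK$. Therefore
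$$\frac{\|E\|_F^2}{\kappa^2}\le\langle W-\widetilde Z,F\rangle=\langle\widetilde Z,HK\rangle-\langle W,HK\rangle.\tag{14}$$
The first term on the right is at most $\|\widetilde Z\|_2\|H\|_F\|K\|_F\le C\eta r^2$.

**Step 3: the second term.** Let $x_i=\Sigma^{*-1/2}X_i$, and define $\nu(A)=\frac1n\sum_i\|Ax_i\|^2-\|A\|_F^2$. By polarization,
$$4\langle W,HK\rangle=\nu(H+K)-\nu(H-K).$$

Let $\mathcal A$ be the deterministic set of all matrices $H\pm K$ generated by pairs $Z,E\in\overline{\mathcal G}$ such that $\|Z\|_F,\|E\|_F\le r$, $\|E\|_2\le\kappa$, and the spectrum of $I+Z$ lies in $[1/\kappa,\kappa]$. Its members have Frobenius norm at most $Cr$. They are $C$-Lipschitz functions of $(Z,E)$ in spectral norm.

Before whitening, the free entries of $(Z,E)$ lie in a Euclidean ball of radius $Cr$ in $\mathbb R^{2D}$. Spectral distance is at most $Cd$ times $\ell_\infty$ distance in these entries. For $t\le1$, the unit ball of $\mathbb R^{2D}$ has $\ell_\infty$ metric entropy at most
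$$\min\{Ct^{-2}\log D,\ 2D\log(3/t)\},$$
by the dual Sudakov and volume bounds (Ledoux & Talagrand, 1991). Splitting the integral at $t=D^{-1/2}$ shows that the entropy integral of $\mathcal A$ is at most $Crd\log^{3/2}p$.

Apply (13) to the matrices $I_n\otimes A/\sqrt n$, $A\in\mathcal A$. We may take $d_F=Cr$, $d_2=Cr/\sqrt n$ and $\Gamma=C\eta r$. Let $t$ be a large multiple of $\eta r^2$. Since $n\eta\ge n\eta^2\ge\log p$, we get $\sup_{\mathcal A}|\nu|\le C\eta r^2$ with probability at least $1-1/p$.

Now (14) gives $\|E\|_F^2\le C\eta r^2$, which is the claim. ∎

## E. Proofs of the Propositions

### E.1. Proof of Proposition 1

In one block, $v=(1,-\sqrt2,1)/2$ is a unit eigenvector of $\Sigma^*$ with eigenvalue $\gamma$, and
$$\frac{v^\top S_{\mathcal G}v}\gamma=\frac{v^\top Sv}\gamma-\frac{S_{13}}{2\gamma}.$$
The two terms on the right have standard deviations $\sqrt{2/n}$ and $1/(2\gamma\sqrt n)$. So the left side has variance at least $(\frac1{2\gamma}-\sqrt2)^2/n$, and adding $B$ does not change this.

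The squared Fisher norm of an error $\Delta$ is at least the sum of $(v^\top\Delta v/\gamma)^2$ over the $p/3$ blocks. Since $D=5p/3$, the claim follows. ∎

### E.2. Proof of Proposition 2

Split the coordinates into blocks of size $2n$. In each block, choose an orthogonal projector of rank $n$ that annihilates the restrictions of all $n$ samples. Its element-wise $\ell_1$ norm is at most $2n\sqrt n$.

Let $\Pi$ be the direct sum of these projectors, and put $\Sigma_1=I-(1-a)\Pi\in\mathcal K$. Since $\Sigma_1^{-1}X_i=X_i$, the objective at $\Sigma_1$ is at most
$$\operatorname{tr}S+\frac p2\log a+\lambda p\sqrt n\le\operatorname{tr}S+\frac p4\log a.$$
A global minimizer has $\widehat\Sigma\preceq I$, so $\langle\widehat\Sigma^{-1},S\rangle\ge\operatorname{tr}S$. Hence $\log\det\widehat\Sigma\le\frac p4\log a$.

By concavity, $\log s\ge\frac{1-s}{1-a}\log a$ for $s\in[a,1]$. The eigenvalues $s_j$ of $\widehat\Sigma$ therefore satisfy $\sum_j(1-s_j)\ge(1-a)p/4$. Cauchy–Schwarz finishes the proof. ∎
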